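\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Exact Gain and Topology Conditions for Coordinated Navigation via Guiding Vector Fields over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed guiding-vector-field (DGVF) controller of Hu \emph{et al.} steers aerial and surface vehicles along prescribed paths and coordinates them through one scalar per vehicle. This paper determines when it works on directed networks. For vehicle $i$, let $k_i$ be its smallest path gain, $d_i$ a bound on its total incoming coupling weight, and $\eta_i$ a normalized bound on the first derivative of its path. Suppose that $d_i/k_i+\max\{\eta_i-1,0\}^2\le1$ for every vehicle. Then the navigation errors are globally exponentially input-to-state stable with respect to the velocity tracking errors. This holds on every uniformly jointly rooted time-varying digraph and, given a common clock, under arbitrary bounded delays. The condition is local, and it can always be met by choosing the gains and the unit of length. For three or more vehicles it is exact: if one vehicle violates it, some admissible paths and switching network prevent convergence. With the unit of length unchanged, large path gains still suffice if the weights and delays have uniformly bounded variation. Finally, on a fixed rooted digraph without delays, the original controller converges for all gains and paths if and only if no one-way link lies on a directed cycle. In particular, the spanning tree assumed in the original theorem is not sufficient by itself.
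\end{abstract}

\begin{IEEEkeywords}
Cross-domain coordination, guiding vector fields, switching digraphs, communication delays, exponential stability
\end{IEEEkeywords}

\section{Introduction}
Teams of unmanned aerial vehicles (UAVs) and unmanned surface vehicles (USVs) are often required to travel along prescribed paths while keeping their relative progress fixed. In such a cross-domain unmanned system (CDUS), the radios differ in power and range. Links may therefore be one-way, intermittent and delayed, and a vehicle rarely knows the network beyond its own neighbors.

Guiding vector fields (GVFs) suit this task because they need little communication. A GVF without singular points was obtained in \cite{yao21} by treating the path parameter as a virtual coordinate. A consensus term on these coordinates was added in \cite{yaoicra,yao23}, where global asymptotic convergence was proved on fixed connected undirected graphs. Later designs address flexible ordering with proximity-based neighbors \cite{hu23,hu24}, safety under curvature constraints \cite{xiao}, and constant-speed aircraft on undirected trees \cite{vela}.

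The closest work is that of Hu \emph{et al.} \cite{src}, who combined a distributed GVF (DGVF) with velocity regulators for UAVs and USVs and tested it on a lake. Their Theorem~1 asserts asymptotic coordinated navigation for arbitrary positive gains on a fixed digraph with a spanning tree. It assumes bounded first and second path derivatives and uses exponentially vanishing tracking errors. Its Lyapunov argument, however, differentiates a quadratic form in the gain-weighted Laplacian as if that matrix were symmetric. We show that this gap cannot be closed without a further hypothesis.

Directed and switching networks are better understood for other controllers. Single integrators reach consensus under uniform joint connectivity, even with delays \cite{moreau}. Coordinated path following with communication losses and delays was studied in \cite{ghab}. Delay-free digraphs that are connected in an integral sense were treated in \cite{kang}, with network-dependent gains and with the path-following error regarded as an input. It is also known that one-way links can destabilize higher-order protocols \cite{ghar,tegling}. These results do not cover the DGVF, in which the path-following and coordination errors drive each other through the path tangent. We know of no earlier valid global convergence condition for this controller on general digraphs.

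We make three contributions, all for $C^2$ paths with bounded first derivative.
\begin{enumerate}
\item We prove global exponential convergence and input-to-state stability on all uniformly jointly rooted digraphs with bounded delays, under one explicit inequality per vehicle. With three or more vehicles the inequality is also necessary for this guarantee (Theorem~\ref{th:gain}). It can be met for any such paths by choosing the gains and the unit of length.
\item We show that the original unit of length can be kept if the path gains exceed a network-dependent threshold and the weights and delays have uniformly bounded variation (Theorem~\ref{th:high}). This covers all paths and graphs admitted in \cite{src}.
\item We characterize the fixed delay-free digraphs on which the guidance law of \cite{src} converges for all gains and paths, and we prove an exponential rate on them (Theorem~\ref{th:graph}).
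\end{enumerate}

The main tool is a maximum principle for intervals. Each virtual coordinate is surrounded by an interval whose radius is proportional to the path-following error, and the convex hull of these intervals is shown to shrink. Contraction of a convex hull is the classical argument of \cite{moreau,lfm}, and linear auxiliary variables play a related role for double integrators \cite{linjia}. The new ingredients are the nonlinear radius and the exact threshold that it yields.

Section~II sets up the model and the problems. Section~III contains the results and proofs, Section~IV gives two examples, and Section~V concludes.

\emph{Notations:} $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$, $\ii$ is the imaginary unit, $1_J$ is the indicator of a set $J$, and $H^\dagger$ is the pseudoinverse of $H$. A digraph is \emph{rooted} if it has a directed spanning tree.

\section{Preliminaries}
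\subsection{Path-Following Vector Fields}
Vehicle $i\in\V=\{1,\dots,N\}$ has position $q_i\in\R^{n_i}$, with $n_i=2$ for a USV and $n_i=3$ for a UAV. It has a path $f_i:\R\to\R^{n_i}$ and a virtual coordinate $\omega_i\in\R$. Write
\[
\Phi_i=q_i-f_i(\omega_i),\qquad F_i=f_i'(\omega_i).
\]
The guidance velocity $\chi_i$ and the virtual coordinate are given by
\begin{equation}\label{law}
\begin{aligned}
\chi_i&=-F_i-K_i\Phi_i,\\
\dot\omega_i&=-1+\mu_iF_i\T K_i\Phi_i+u_i .
\end{aligned}
\end{equation}
Here $K_i$ is symmetric positive definite with least eigenvalue $k_i$, $\mu_i>0$, and $u_i$ is the coordination input. The velocity tracking error is $\varepsilon_i=\dot q_i-\chi_i$.

The law of \cite{src} has diagonal $K_i$ and $\mu_i=1$. The parameter $\mu_i$ only records the unit of length: multiplying $q_i$, $f_i$, $\chi_i$ and $\varepsilon_i$ by $\sqrt{\mu_i}$ gives \eqref{law} with $\mu_i=1$. \emph{We therefore take $\mu_i=1$ in all proofs.}

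\begin{assumption}\label{as:path}
Each $f_i$ is $C^2$, and for some $\eta_i>0$,
\begin{equation}\label{eta}
\mu_i f_i'(\omega)\T K_if_i'(\omega)\le k_i\eta_i^2\qquad\forall\omega\in\R .
\end{equation}
\end{assumption}
Such an $\eta_i$ exists exactly when $f_i'$ is bounded. For $K_i=k_iI$, the inequality reads $\sqrt{\mu_i}\,\|f_i'\|\le\eta_i$.

\subsection{Cross-Domain Unmanned Systems}
We use the vehicle models of \cite{src}. A UAV is a double integrator with input $\ddot q_i$. Omitting the index, a USV with center $y$ and heading $\psi$ obeys
\begin{equation}\label{usv}
\begin{aligned}
\dot y&=\mathsf u\,\mathbf t+\mathsf v\,\mathbf n,\qquad \dot\psi=\mathsf r,\\
\dot{\mathsf u}&=\beta_1\mathsf u+\beta_2\mathsf v\mathsf r+\beta_3\mathsf T_u,\\
\dot{\mathsf r}&=\beta_4\mathsf r+\beta_5\mathsf T_r,\qquad
\dot{\mathsf v}=\beta_6\mathsf v+\beta_7\mathsf u\mathsf r .
\end{aligned}
\end{equation}
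Here $\mathbf t=(\cos\psi,\sin\psi)\T$, $\mathbf n=(-\sin\psi,\cos\psi)\T$, the inputs are $\mathsf T_u,\mathsf T_r$, and $\beta_3\beta_5\ne0$. The controlled position $q$ may be the center or another point fixed in the hull.

\subsection{Coordinated Navigation over Directed Networks}
The desired displacements are $\Delta_{i,j}=\theta_i-\theta_j$ for constants $\theta_i$. Put $x_i=\omega_i+t-\theta_i$ and
\begin{equation}\label{input}
u_i(t)=\sum_{j\ne i}a_{ij}(t)\big(x_j(t-\tau_{ij}(t))-x_i(t)\big).
\end{equation}
If $a_{ij}>0$, we say that $i$ \emph{listens to} $j$, or that $j\to i$ is an arc. Each vehicle sends the single scalar $x_i$. With delays this needs a common clock, but the delays need not be known. Without delays no clock is needed, since $x_j-x_i=-(\omega_i-\omega_j-\Delta_{i,j})$. The controller of \cite{src} has no delays, and has $a_{ij}=c_i>0$ for $j$ in a fixed neighbor set $\mathcal N_i$ and $a_{ij}=0$ otherwise.

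\begin{assumption}\label{as:net}
The weights $a_{ij}(t)\ge0$ and delays $\tau_{ij}(t)\in[0,\bar\tau]$ are measurable, and $\sum_ja_{ij}(t)\le d_i$ with $d_i>0$. The network is uniformly jointly rooted: there are $T,\delta>0$ such that, for every $t\ge0$, the arcs $j\to i$ with $\int_t^{t+T}a_{ij}\ge\delta$ form a rooted digraph.
\end{assumption}
The root may depend on $t$. We write $\bar d=\max_id_i$.

\begin{definition}[\cite{src}]\label{def:nav}
A solution achieves \emph{coordinated navigation} if $\Phi_i\to0$, $\dot\omega_i\to-1$ and $\omega_i-\omega_j\to\Delta_{i,j}$ for all $i,j\in\V$.
\end{definition}

\subsection{Problem Formulation}
Differentiating $\Phi_i$ and $x_i$, with $\mu_i=1$, gives
\begin{equation}\label{sys}
\begin{aligned}
\dot\Phi_i&=-K_i\Phi_i-F_i\dot x_i+\varepsilon_i,\\
\dot x_i&=u_i+h_i,\qquad h_i:=F_i\T K_i\Phi_i .
\end{aligned}
\end{equation}
Solutions are understood in the Carath\'eodory sense, with a continuous history of $x$ on $[-\bar\tau,0]$ and measurable, locally bounded $\varepsilon$. Differential inequalities hold almost everywhere. Since the $F_i$ are bounded, solutions exist for all $t\ge0$.

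If the $F_i$ are regarded as given functions of time, \eqref{sys} is linear. By a \emph{free solution} we mean a solution of this linear system with $\varepsilon=0$ and arbitrary measurable $F_i(t)$ obeying the bound imposed on $f_i'$. It may start at any time $t_0\ge0$.

Define
\begin{align*}
\osc(t)&=\max_{i,j}\ \max_{t',t''\in[t-\bar\tau,t]}\big(x_i(t')-x_j(t'')\big),\\
E(t)&=\osc(t)+\max_i\|\Phi_i(t)\| .
\end{align*}

\begin{definition}\label{def:exp}
The CDUS achieves \emph{exponential navigation} if there are $C,\lambda>0$ such that, for all initial data, all $\varepsilon$ and all $t\ge0$,
\begin{equation}\label{iss}
E(t)\le Ce^{-\lambda t}E(0)+C\!\int_0^te^{-\lambda(t-t')}\|\varepsilon(t')\|\,dt' .
\end{equation}
\end{definition}
By \eqref{sys}, $|\dot\omega_i+1|=|\dot x_i|$ is at most a constant times $E$. Thus \eqref{iss} gives coordinated navigation whenever $\varepsilon\to0$, however slowly. The convergence is exponential if that of $\varepsilon$ is, and bounded tracking errors cause proportionally bounded navigation errors.

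As in \cite{src}, the task has two levels.
\begin{problem}[Lower level]\label{pr:low}
Choose the vehicle inputs so that $\varepsilon\to0$ exponentially, although the network may switch.
\end{problem}
\begin{problem}[Upper level]\label{pr:up}
Determine the gains and networks for which \eqref{law} and \eqref{input} achieve exponential navigation.
\end{problem}

\section{Main Technical Results}
\subsection{Lower-Level Regulation and a Reduction}
The USV regulator of \cite{src} divides by the surge speed and differentiates the guidance signal twice, which switching does not permit. We use the standard hand-position technique instead; see, e.g., \cite{paliotta}.

\begin{lemma}\label{lem:low}
Let Assumptions~\ref{as:path} and \ref{as:net} hold, and take $q=y+l\,\mathbf t$ with $l>0$ for each USV. For any $b_i>0$, a feedback using only on-board states and $u_i$ gives $\dot\varepsilon_i=-b_i\varepsilon_i$, and all closed-loop solutions exist for all $t\ge0$. This solves Problem~\ref{pr:low}.
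\end{lemma}
\begin{proof}
For a USV, $\dot q=\mathsf u\,\mathbf t+(\mathsf v+l\mathsf r)\mathbf n$ and
\[
\ddot q=\big(\dot{\mathsf u}-\mathsf r(\mathsf v+l\mathsf r)\big)\mathbf t+\big(\dot{\mathsf v}+l\dot{\mathsf r}+\mathsf u\mathsf r\big)\mathbf n .
\]
The two inputs assign $\dot{\mathsf u}$ and $\dot{\mathsf r}$, and hence $\ddot q$. For both vehicle types set $\ddot q_i=\dot\chi_i-b_i\varepsilon_i$, where
$\dot\chi_i=-f_i''(\omega_i)\dot\omega_i-K_i(\dot q_i-F_i\dot\omega_i)$. Then $\dot\varepsilon_i=-b_i\varepsilon_i$. By \eqref{sys}, $\omega_i,\dot\omega_i,q_i,\dot q_i,\ddot q_i$ are bounded on bounded time intervals. Finally, $\mathsf u=\mathbf t\T\dot q$, $\mathsf v=\mathbf n\T\dot q-l\mathsf r$, and
\begin{equation}\label{yaw}
l\dot{\mathsf r}=\big(\beta_6l-(1+\beta_7)\mathsf u\big)\mathsf r+\mathbf n\T(\ddot q-\beta_6\dot q).
\end{equation}
This is affine in $\mathsf r$, so no state escapes in finite time.
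\end{proof}

\begin{remark}
If \eqref{iss} holds, $f''$ is bounded, and $\beta_6l+|1+\beta_7|\sup\|f'\|<0$, then \eqref{yaw} also bounds the yaw rate uniformly in time. The upper-level results below do not depend on Lemma~\ref{lem:low}. They apply equally to the center of a USV under any regulator that makes $\varepsilon_i$ vanish.
\end{remark}

The next lemma reduces Problem~\ref{pr:up} to free solutions.

\begin{lemma}\label{lem:red}
Let $P$ be a seminorm of the state, including the history of $x$, that is equivalent to $E$. Suppose that there are $H>0$ and $\gamma\in(0,1)$ with $P(t_0+H)\le(1-\gamma)P(t_0)$ for every free solution. Then \eqref{iss} holds.
\end{lemma}
\begin{proof}
Given a closed-loop solution, regard $F_i(t)=f_i'(\omega_i(t))$ as a fixed coefficient. On $[nH,(n+1)H]$ the solution is the sum of a free solution and a forced solution with zero initial state. Gronwall's inequality bounds the latter, so
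\[
P((n+1)H)\le(1-\gamma)P(nH)+C_1\!\int_{nH}^{(n+1)H}\!\|\varepsilon\| .
\]
Subtracting a common constant from all $x_i$ leaves \eqref{sys} unchanged. Hence Gronwall's inequality also gives $P(t)\le C_2(P(nH)+\int_{nH}^t\|\varepsilon\|)$ on this interval. The constants depend only on bounds for the coefficients. Iteration yields \eqref{iss}.
\end{proof}

\subsection{The Exact Gain Condition}
The condition to be studied is
\begin{equation}\label{gain}
\frac{d_i}{k_i}+(\eta_i-1)_+^2\le1\qquad\text{for all }i\in\V .
\end{equation}
With $\sigma_i=\max\{1,\eta_i\}$, it is equivalent to $d_i\le k_i\sigma_i(2-\sigma_i)$, and it forces $\sigma_i<2$. Define the radius
\[
r_i=\sigma_i^{-1}\sqrt{\Phi_i\T K_i\Phi_i/k_i}\, .
\]
Let $\mathcal I(t)$ be the smallest interval that contains, for all $i$, the points $x_i(t)\pm r_i(t)$ and the values of $x_i$ on $[t-\bar\tau,t]$. Its length $D(t)$ is a seminorm of the state. It is equivalent to $E$, since
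\[
\max\{\osc,\,2\max_ir_i\}\le D\le\osc+2\max_ir_i .
\]
We show in turn that $\mathcal I$ cannot expand, that it contracts, and that \eqref{gain} cannot be relaxed.

\begin{lemma}\label{lem:max}
Under Assumptions~\ref{as:path} and \ref{as:net} and condition \eqref{gain}, every free solution satisfies $\mathcal I(t)\subseteq\mathcal I(t_0)$ for $t\ge t_0$.
\end{lemma}
\begin{proof}
Let $M=\max\mathcal I(t_0)$ and put
\[
X_i=M-x_i,\quad g_i=X_i-r_i,\quad w_i=d_iX_i-u_i .
\]
By \eqref{input},
\begin{equation}\label{w}
w_i=\sum_ja_{ij}X_j(t-\tau_{ij})+\Big(d_i-\sum_ja_{ij}\Big)X_i .
\end{equation}
Drop the index $i$. The Cauchy--Schwarz inequality and \eqref{eta} give $|h|\le k\sigma^2r$. So we can write
\[
h=k\sigma^2r(1-m),\qquad m(t)\in[0,2],
\]
with $m=1$ where $r=0$. From \eqref{sys},
$k\sigma^2r\dot r=-\|K\Phi\|^2-h\dot x$, and $\|K\Phi\|^2\ge k^2\sigma^2r^2$. Therefore
\[
\dot r\le-kr-(1-m)\dot x .
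\]
This also holds almost everywhere on $\{r=0\}$, where $\dot r=0$. It follows that $\dot g\ge kr-m\dot x$. Substituting $\dot x=d(g+r)-w+h$ and then $d\le k\sigma(2-\sigma)$ gives
\begin{align}
\dot g&\ge m(w-dg)+r\big[k-md-k\sigma^2m(1-m)\big]\nonumber\\
&\ge m(w-dg)+kr(1-\sigma m)^2 .\label{key}
\end{align}

Let $G(t)=\max_i\max_{t_0\le t'\le t}(-g_i(t'))_+$. All $X_j$ are at least $-G(t)$ on $[t_0-\bar\tau,t]$, so $w_i\ge-d_iG$ by \eqref{w}. Where $g_i<0$, \eqref{key} gives $\dot g_i\ge-2\bar dG$. Since $g_i(t_0)\ge0$, we get $G(t)\le2\bar d\int_{t_0}^tG$, and thus $G\equiv0$. Hence $\max\mathcal I(t)\le M$. The same argument for the free solution $(-\Phi,-x)$ treats the lower endpoint.
\end{proof}

The coefficient $m$ of $w$ in \eqref{key} can vanish, so the usual consensus theorems do not give contraction. The square in \eqref{key} makes up for this.

\begin{lemma}\label{lem:con}
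Under the hypotheses of Lemma~\ref{lem:max}, let $T_*=N(T+\bar\tau)$. There is $\gamma\in(0,1)$, depending only on $N,T,\delta,\bar\tau$ and the $d_i,k_i$, such that every free solution satisfies $D(t_0+T_*)\le(1-\gamma)D(t_0)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:max} and linearity we may assume $D(t_0)=1$. For $t\ge t_0$ we then have $0\le r_i\le X_i\le1$ and $0\le w_i\le d_i$. By \eqref{key},
\begin{equation}\label{keep}
\dot g_i\ge-2\bar d\,g_i .
\end{equation}

\emph{Step 1: one vehicle.} We claim that there is $\kappa>0$, depending only on $T$ and the $d_i,k_i$, such that on every window $I=[t',t'+T]$ with $t'\ge t_0$,
\begin{equation}\label{gap}
g_i(t'+T)\ge\kappa\Big(\int_Iw_i\Big)^2 .
\end{equation}
Drop the index, and put $J=\{t\in I:m(t)<1/4\}$ and $B=2d+4k$. On $J$ we have $1-\sigma m>1/2$. Using \eqref{key}, $r=X-g$ and $|h|\le4kX$, we obtain on $I$
\[
\dot g\ge-Bg+\tfrac14w1_{I\setminus J}+\tfrac k4X1_J,\qquad \dot X\ge-BX+w .
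\]
Let $Y(t)=\int_{t'}^tw1_J$, $Y_*=Y(t'+T)$ and $Z=\int_{I\setminus J}w$. The second inequality gives $X\ge e^{-BT}Y$. As $w\le d$,
\[
\int_JX\ge\frac{e^{-BT}}d\int_IY\dot Y=\frac{e^{-BT}}{2d}Y_*^2 .
\]
Also $Z\ge Z^2/(dT)$. The first inequality now gives
\[
g(t'+T)\ge e^{-BT}\Big(\frac{Z^2}{4dT}+\frac{ke^{-BT}}{8d}Y_*^2\Big).
\]
This proves \eqref{gap}, since $Y_*+Z=\int_Iw$.

\emph{Step 2: every vehicle leaves one endpoint.} Write $g_i^+,w_i^+$ for the quantities above, and $g_i^-,w_i^-$ for those of $(-\Phi,-x)$. Then $w_i^++w_i^-=d_i$. Put $t_1=t_0+T$ and $\alpha_1=\kappa\min_i(d_iT/2)^2$. By \eqref{gap}, there are sets $U^+,U^-$ covering $\V$ such that, for $n=1$,
\begin{equation}\label{ind}
g_i^\pm(t_n)\ge\alpha_n\qquad\text{for all }i\in U^\pm .
\end{equation}

\emph{Step 3: propagation.} Define $t_{n+1}=t_n+\bar\tau+T$ and
\[
\alpha_n'=\alpha_ne^{-2\bar d(\bar\tau+T)},\quad
\alpha_{n+1}=\min\{\alpha_n',\kappa(\delta\alpha_n')^2\}.
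\]
Suppose that \eqref{ind} holds and neither set is $\V$. By \eqref{keep}, $g_i^\pm\ge\alpha_n'$ on $[t_n,t_{n+1}]$ for $i\in U^\pm$. A root for the window $[t_n+\bar\tau,t_{n+1}]$ lies in one of the two sets, say $U^+$. So there are $j\in U^+$ and $i\notin U^+$ with $\int a_{ij}\ge\delta$ over this window. By \eqref{w}, $w_i^+\ge a_{ij}\alpha_n'$ there. By \eqref{gap}, we may add $i$ to $U^+$, and \eqref{ind} holds for $n+1$.

Initially $|U^+|+|U^-|\ge N$, and each step raises this sum by one. Hence one of the sets, say $U^+$, equals $\V$ at some $t_n$ with $n\le N$. Since $t_N=t_0+T_*-\bar\tau$, \eqref{keep} gives $g_i^+\ge\alpha_Ne^{-2\bar dT_*}$ for all $i$ on $[t_0+T_*-\bar\tau,t_0+T_*]$. One endpoint of $\mathcal I$ has thus moved inward by at least this amount, and the other has not moved outward.
\end{proof}

\begin{lemma}\label{lem:nec}
Let $N\ge3$, fix $K_i,\mu_i,d_i,\eta_i$, and suppose that one vehicle violates \eqref{gain}. Then there are smooth paths with bounded second derivatives and a periodic, piecewise constant, delay-free network, satisfying Assumptions~\ref{as:path} and \ref{as:net}, for which some solution with $\varepsilon\equiv0$ does not achieve coordinated navigation.
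\end{lemma}
\begin{proof}
Let vehicle 1 be the violator. Write $d,k,\eta$ for its constants, and $\vartheta=d/k$. For $\varphi>0$ consider the convex quadratic
\[
R(y)=y-(1-\varphi y)(\vartheta y+\varphi),\qquad R(0)=-\varphi<0 .
\]
If $\eta>1$, take $\varphi=\eta-1$, which gives $\eta^2R(1/\eta)=\eta(2-\eta)-\vartheta<0$. If $\eta\le1$, then $\vartheta>1$, and $R(1/\eta)<0$ for small $\varphi\in(0,\eta)$. In both cases $R<0$ on a neighborhood of $[0,1/\eta]$.

Vehicle 2 listens to nobody, and each vehicle $i\ge4$ listens only to vehicle 2, with weight $d_i$. These vehicles follow any admissible straight lines with $x_i\equiv0$ and $\Phi_i\equiv0$. It remains to treat $z=(x_1,x_3,\Phi_1,\Phi_3)$. Let $\nu_i$ be a unit eigenvector of $K_i$ for $k_i$.

\emph{Step 1: an unstable periodic linear system.} Take $F_3=0$ and start from $z_0=(1,1,0,0)$. We use three phases, in which unlisted weights of vehicles 1 and 3 are zero. Throughout, $\Phi_1=\phi\nu_1$, and we put $y=(1-x_1)/\phi$.

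In the first phase, $a_{12}=d$ and $F_1=\eta\nu_1$. Then $1-x_1=d\,t+O(t^2)$ and $\phi=\eta d\,t+O(t^2)$. End the phase so early that $\phi>0$, $y>0$ and $R<0$ on $[0,y]$.

In the second phase, $a_{13}=d$ and $F_1=\varphi\nu_1$. Then $\dot x_1=k\phi(\vartheta y+\varphi)$, and \eqref{sys} gives
\[
\dot\phi=-k\phi\big[1+\varphi(\vartheta y+\varphi)\big],\qquad\dot y=kR(y).
\]
So $y$ becomes negative in finite time while $\phi$ stays positive. End the phase at such a time, with $x_1=\Lambda>1$.

In the third phase, $a_{31}=d_3$ and $F_1=0$. As its duration tends to infinity, its transition matrix tends to the map $z\mapsto(x_1,x_1,0,0)$. The transition matrix of all three phases therefore tends to a matrix that maps $z_0$ to $\Lambda z_0$. Fix a duration for which its spectral radius exceeds one, and repeat the phases periodically on $\R$. Assumption~\ref{as:net} holds, with root 2 and with $T$ equal to the period.

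\emph{Step 2: a bounded solution that does not decay.} The monodromy matrix depends continuously on uniformly bounded $F_1,F_3$ in the $L^1$ norm. We may thus keep the spectral radius above one while taking $F_i=\varphi_i(t)\nu_i$ for $i=1,3$, where $\varphi_i$ is smooth, periodic, constant near the switching times, and $0<\varphi_i\le\eta_i$.

Now replace $F_i$ by $\rho F_i$ with $\rho\in[0,1]$. At $\rho=0$ we have $\dot\Phi_i=-K_i\Phi_i$, and the monodromy matrix of $(x_1,x_3)$ is nonnegative with both row sums below one. So the spectral radius is below one at $\rho=0$, and equals one at some $\rho\in(0,1)$. The real or the imaginary part of a corresponding Floquet solution is bounded on $\R$ and does not tend to zero as $t\to\infty$. Scale it so that $|\dot x_i|\le1/2$.

\emph{Step 3: the paths.} For $i=1,3$, the map $\omega_i(t)=\theta_i-t+x_i(t)$ is a bi-Lipschitz bijection of $\R$ that is smooth between switching times. Define $f_i$ by $f_i'(\omega_i(t))=\rho\varphi_i(t)\nu_i$. Since $\varphi_i$ is constant near the switching times, $f_i$ is smooth. It satisfies \eqref{eta} and $\|f_i''\|\le2\sup|\dot\varphi_i|$. Then $q_i=f_i(\omega_i)+\Phi_i$ solves the nonlinear closed loop with $\varepsilon\equiv0$. As $x_2\equiv0$ and $z\not\to0$, coordinated navigation fails.
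\end{proof}

\begin{theorem}\label{th:gain}
Fix $K_i,\mu_i,d_i,\eta_i$ for $i\in\V$.
\begin{enumerate}
\item If \eqref{gain} holds, then \eqref{law} and \eqref{input} achieve exponential navigation for all paths and networks satisfying Assumptions~\ref{as:path} and \ref{as:net}. The constants in \eqref{iss} depend only on the fixed data and on $N,T,\delta,\bar\tau$. If $\varepsilon\equiv0$, then $D(t)$ is nonincreasing.
\item If $N\ge3$ and \eqref{gain} fails, then for some such paths and network, some solution does not achieve coordinated navigation, even without delays and tracking errors.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:red}--\ref{lem:con} give the first part, and Lemma~\ref{lem:nec} gives the second.
\end{proof}

Taking $\eta_i=1$ and using Lemma~\ref{lem:low} gives a tuning rule that each vehicle can apply alone.

\begin{corollary}\label{cor}
Let the paths be $C^2$ with bounded first derivatives, and let Assumption~\ref{as:net} hold. Choose
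\[
K_i=k_iI,\qquad k_i\ge d_i,\qquad\mu_i\sup\|f_i'\|^2\le1 .
\]
With the regulators and controlled positions of Lemma~\ref{lem:low}, the three limits in Definition~\ref{def:nav} are attained exponentially from every initial state.
\end{corollary}

\subsection{Large Path Gains}
If $\mu_i=1$ is imposed and $\eta_i\ge2$, no gain satisfies \eqref{gain}. Large gains nevertheless suffice once the quality of the network is fixed in advance.

\begin{theorem}\label{th:high}
Let $\mu_i=1$, let the paths be $C^2$ with $\|f_i'\|\le\bar F$ for some $\bar F>0$, and let Assumption~\ref{as:net} hold. Suppose that each $a_{ij}$ and $\tau_{ij}$ has total variation at most $\Gamma$ on every interval of unit length. There is $k^*$, depending only on $N,\bar d,T,\delta,\bar\tau,\Gamma,\bar F$, such that exponential navigation is achieved whenever $\min_ik_i\ge k^*$.
\end{theorem}
\begin{proof}
Consider free solutions with $\|F_i\|\le\bar F$. Put
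\[
W_i=\tfrac12\Phi_i\T K_i\Phi_i,\qquad P=\osc+\Big(\sum_iW_i\Big)^{1/2},
\]
and $b=1+\bar F^{-2}$. From $\dot W_i=-\|K_i\Phi_i\|^2-h_i\dot x_i$ and $\dot x_i=u_i+h_i$ we obtain
\begin{align}
\dot W_i&\le-2k_iW_i+\tfrac12u_i^2-\tfrac12\dot x_i^2,\label{e1}\\
\dot W_i&\le-bh_i^2-h_iu_i .\label{e2}
\end{align}
Shift time so that $t_0=0$. Normalize so that $P(0)\le1$ and $|x_i|\le1$ on $[-\bar\tau,0]$. Let $Q(t)=\max_i\max_{[-\bar\tau,t]}|x_i|$. By \eqref{e1} and the Cauchy--Schwarz inequality,
\[
\int_0^t\!\dot x_i^2\le2+4\bar d^2\!\int_0^t\!Q^2,\quad
Q(t)^2\le2+2t\max_i\!\int_0^t\!\dot x_i^2 .
\]
Gronwall's inequality gives a bound $Q(t)\le Q_*(t)$ and a bound on $\int_0^t\dot x_i^2$, both independent of the $K_i$.

Lemma~\ref{lem:con}, with $F_i=0$, $\Phi_i=0$, $d_i=\bar d$, $K_i=\bar dI$ and $\eta_i=1$, applies to plain consensus $\dot x_i=u_i$. Let $\gamma_0$ be its constant when $\delta$ is replaced by $(1-1/b)\delta$. Choose $n\ge1$ with $2Q_*(\bar\tau)(1-\gamma_0)^n\le1/4$, and put $H=\bar\tau+nT_*$. By Lemma~\ref{lem:red}, it suffices to show that $P(H)\le1/2$ for all normalized free solutions and all admissible networks once $\min_ik_i$ is large.

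Otherwise there is a sequence of gains, networks and normalized free solutions with $\min_ik_i\to\infty$ and $P(H)>1/2$. Along a subsequence, $x$ converges uniformly on $[0,H]$ and $\dot x$ converges weakly in $L^2$. By Helly's selection theorem, we may also assume that the weights and delays converge pointwise. The limit network satisfies Assumption~\ref{as:net} on $[0,H]$, because there are only finitely many spanning trees. On $[\bar\tau,H]$, the inputs $u_i$ converge boundedly and pointwise to the input \eqref{input} of the limit. Hence $h_i=\dot x_i-u_i$ converges weakly there.

By \eqref{e1}, $W_i(t)\le e^{-2k_it}+\bar d^2Q_*(H)^2/k_i\to0$ for each $t\in(0,H]$. Integrate \eqref{e2} over any compact subinterval of $(\bar\tau,H]$ and use weak lower semicontinuity. The limit satisfies $\int(bh_i^2+h_iu_i)\le0$ on each such interval, so $bh_i^2+h_iu_i\le0$ almost everywhere. This means that
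\[
\dot x_i=\varrho_i(t)u_i,\qquad1-1/b\le\varrho_i(t)\le1,
\]
with measurable $\varrho_i$. The limit is thus a plain consensus system on $[\bar\tau,H]$ with weights $\varrho_ia_{ij}$. By the choice of $n$, it has $\osc(H)\le1/4$. Since $P(H)$ converges to this number, we have a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{th:high} covers every fixed rooted digraph ($\Gamma=0$), and networks under Assumption~\ref{as:net} that switch with a dwell time. Its proof gives no formula for $k^*$. It is consistent with Lemma~\ref{lem:nec}, where the network is chosen after the gains.
\end{remark}

\subsection{Fixed Digraphs with Arbitrary Gains}
We now take exactly the guidance law of \cite{src}. Thus $\mu_i=1$, $\bar\tau=0$, the digraph $\mathcal G$ is fixed and rooted, and $u_i=-c_i(Lx)_i$, where $L$ is the unweighted Laplacian of $\mathcal G$. An arc is \emph{one-way} if its reverse is not an arc. The first lemma applies the energy argument of \cite{yao23,src} to one component at a time.

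\begin{lemma}\label{lem:good}
If no one-way arc lies on a directed cycle, then exponential navigation is achieved for all positive definite $K_i$, all $c_i>0$, and all $C^2$ paths with bounded first derivatives.
\end{lemma}
\begin{proof}
Order the strongly connected components $S_1,S_2,\dots$ so that arcs between components go from earlier to later ones. The diagonal block $H_l$ of $L$ for $S_l$ is symmetric, since each arc within a component lies on a directed cycle. As $\mathcal G$ is rooted, every $S_l$ with $l>1$ has an incoming arc, and so $H_l$ is positive definite. Put
\[
\xi_l=(Lx)_{S_l}=H_lx_{S_l}-B_lx_{<l},
\]
where $x_{<l}$ collects the earlier components and the last term is absent for $l=1$. In all cases $H_l$ is positive semidefinite and $\xi_l$ lies in its range. Let
\[
V_l=\sum_{i\in S_l}\frac{\Phi_i\T K_i\Phi_i}{2c_i}+\frac12\xi_l\T H_l^\dagger\xi_l .
\]
Using $(Lx)_i=-u_i/c_i$ and $u_i+h_i=\dot x_i$, we get
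\begin{align*}
\dot V_l={}&-\sum_{i\in S_l}\frac{\|K_i\Phi_i\|^2+\dot x_i^2}{c_i}\\
&+\sum_{i\in S_l}\frac{\Phi_i\T K_i\varepsilon_i}{c_i}-\xi_l\T H_l^\dagger B_l\dot x_{<l}.
\end{align*}
We have $\dot x_i=h_i-c_i(Lx)_i$ and $|h_i|\le\sup\|f_i'\|\,\|K_i\Phi_i\|$. So the first sum is bounded above and below by positive multiples of $V_l$. Hence, for some $\lambda_0,C_0>0$,
\[
\frac d{dt}\sqrt{V_l}\le-\lambda_0\sqrt{V_l}+C_0\Big(\|\varepsilon\|+\sum_{l'<l}\sqrt{V_{l'}}\Big).
\]
The kernel of $L$ consists of the constant vectors, so $\sum_l\sqrt{V_l}$ is equivalent to $E$. Integrating these triangular inequalities gives \eqref{iss} for any $\lambda\in(0,\lambda_0)$.
\end{proof}

\begin{lemma}\label{lem:bad}
If a one-way arc lies on a directed cycle, then there are circular paths and gains $K_j=kI$, $k>0$, $c_j>0$ for which, with $\varepsilon\equiv0$, coordinated navigation fails from almost every initial $(q,\omega)$.
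\end{lemma}
\begin{proof}
\emph{Step 1: circular paths.} Let
\[
f_j(\omega)=(\eta_j/\Omega_j)(\cos\Omega_j\omega,\ \sin\Omega_j\omega)\T
\]
with $\eta_j,\Omega_j>0$, at constant altitude for a UAV. Altitude errors decouple and decay. Let $\phi_j^t$ be the component of $\Phi_j$ along the unit tangent, and $\phi_j^n$ the component along its rotation by $\pi/2$. Then \eqref{sys} becomes the autonomous system
\begin{equation}\label{circ}
\begin{aligned}
\dot\phi_j^t&=-k\phi_j^t+\Omega_j(\dot x_j-1)\phi_j^n-\eta_j\dot x_j,\\
\dot\phi_j^n&=-k\phi_j^n-\Omega_j(\dot x_j-1)\phi_j^t,\\
\dot x_j&=k\eta_j\phi_j^t-c_j(Lx)_j .
\end{aligned}
\end{equation}
Let $\operatorname{Re}s>0$ and $p=s+k$. Eliminating $\phi_j^t$ and $\phi_j^n$ shows that $s$ is an eigenvalue of the linearization at the origin if some $z\in\mathbb C^N\setminus\{0\}$ satisfies
\begin{equation}\label{char}
s\Big(1+\frac{k\eta_j^2}{p+\Omega_j^2/p}\Big)z_j=-c_j(Lz)_j\qquad\forall j .
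\end{equation}

\emph{Step 2: choice of $z$.} Take a shortest directed cycle that contains a one-way arc. Its length is $\ell\ge3$. No arc joins two of its nonconsecutive vertices. Indeed, a one-way chord would itself lie on a shorter cycle. A two-way chord would split the cycle into two shorter directed cycles, one of which contains the one-way arc. Label the cycle so that $j$ listens to $j+1$ modulo $\ell$, and 1 does not listen to $\ell$.

Set $z_j=0$ off the cycle, and $z_j=1+\ii j(j-1)/2$ for $1\le j<\ell$. Since $z_1$ and $z_{\ell-1}$ are linearly independent over $\R$, we can choose $z_\ell$ so that, with indices modulo $\ell$,
\[
\im(\bar z_jz_{j+1})=j\qquad\text{for }j=1,\dots,\ell .
\]
For $j$ on the cycle put $\zeta_j=-(Lz)_j/z_j$. Then
$|z_j|^2\im\zeta_j=\sum_{j'\in\mathcal N_j}\im(\bar z_jz_{j'})$.
This equals $j-(j-1)=1$ if $j\ge2$ and $j$ listens to $j-1$, and equals $j$ otherwise. Hence $\im\zeta_j>0$.

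\emph{Step 3: choice of gains and circles.} Take $s=k+\ii$, so that $p=2k+\ii$. Let $\Sigma$ be the open cone generated by $p$ and $\bar p$. As $\eta_j$ and $\Omega_j$ vary, $(p+\Omega_j^2/p)/(k\eta_j^2)$ takes every value in $\Sigma$, and so does its reciprocal.

As $k\to0$, the cone $\Sigma$ exhausts the open right half-plane, and $\zeta_j/s$ tends to the point $\zeta_j/\ii$ of that half-plane. Fix $k$ so small that $\zeta_j/s\in\Sigma$ for all $j$ on the cycle. Then fix $c_j$ so large that $c_j\zeta_j/s-1\in\Sigma$. We can now choose $\eta_j,\Omega_j$ to satisfy \eqref{char} on the cycle. Off the cycle, \eqref{char} holds with $c_j=0$ and any circles. By continuity, an eigenvalue with positive real part persists when these $c_j$ are made small and positive.

\emph{Step 4: the nonlinear system.} Consider \eqref{circ} modulo common shifts of the $x_j$, which removes only a zero eigenvalue. Coordinated navigation implies convergence to the origin. The time-one map $\Psi$ is an everywhere defined local diffeomorphism, and its derivative at the origin has an eigenvalue outside the unit circle. By the center-stable manifold theorem \cite[Thm.~III.7]{shub}, the points whose forward orbits stay in a small neighborhood of the origin lie in a $C^1$ submanifold of positive codimension. Every convergent orbit starts in one of the countably many preimages of this null set under iterates of $\Psi$. These preimages are null sets.
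\end{proof}

\begin{theorem}\label{th:graph}
For the guidance law of \cite{src} on a fixed rooted digraph without delays, the following are equivalent. Here gains range over all positive values, and paths over all $C^2$ paths with bounded first derivatives.
\begin{enumerate}
\item For all gains and paths, every solution with $\varepsilon\equiv0$ achieves coordinated navigation.
\item For all gains and paths, exponential navigation is achieved.
\item No one-way arc lies on a directed cycle.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:good} shows that 3) implies 2), which clearly implies 1). Lemma~\ref{lem:bad} shows that 1) implies 3).
\end{proof}

\section{Illustrative Examples}
Both examples are exact calculations. No experiments or simulations are reported.

\subsection{An Unstable Ring of Four UAVs}
Let UAV $j$ listen only to UAV $j+1$ modulo 4. Give all four horizontal circles with $\Omega_j=1$ and radius $\eta_j=\sqrt{280/3}\approx9.66$, and take
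\[
K_j=kI,\quad k=\sqrt{3/583}\approx0.072,\quad c_j=25k\approx1.79 .
\]
For $z_j=\ii^j$ we have $-c_j(Lz)_j=25k(\ii-1)z_j$. For $s=k(1+7\ii)$,
\[
\frac{k\eta_j^2}{p+1/p}=\frac{280(2+7\ii)}{3(2+7\ii)^2+583}=\frac{10(2+7\ii)}{16+3\ii}=2+4\ii .
\]
Since $(1+7\ii)(3+4\ii)=25(\ii-1)$, equation \eqref{char} holds with $\operatorname{Re}s>0$. By Step~4 of Lemma~\ref{lem:bad}, almost no solution with $\varepsilon\equiv0$ achieves coordinated navigation.

The UAV regulator of \cite{src} keeps $\varepsilon_j\equiv0$ if $\varepsilon_j(0)=0$. USVs that only listen can be added without affecting the ring. The graph has a spanning tree, and the paths are bounded together with all their derivatives. This is therefore a counterexample to \cite[Thm.~1]{src} as stated. It does not bear on the experiments in \cite{src}, which use other gains.

\subsection{Tuning for the Circular Mission}
The lake experiment of \cite{src} uses circles of radius $10$\,m and $K_i=1.5I$. Measure lengths in units of $10$\,m, that is, take $\mu_i=0.01$. Let each vehicle divide a total weight of at most $1.5$ among the vehicles it currently hears. Then \eqref{gain} holds with $\eta_i=1$. This one tuning gives exponential navigation for every fleet size and every network satisfying Assumption~\ref{as:net} with these weights, whatever the bound on the delays.

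\section{Conclusion}
For the DGVF controller, the local inequality \eqref{gain} guarantees exponential navigation on all uniformly jointly rooted digraphs with bounded delays. With three or more vehicles it cannot be weakened for the classes of paths and networks considered. Large path gains are an alternative on networks of uniformly bounded variation. On a fixed delay-free rooted digraph, arbitrary gains are admissible exactly when no one-way link lies on a directed cycle. The necessity statements concern the worst case over paths, and a particular mission may tolerate more. Path-specific thresholds, actuator limits and collision avoidance remain to be studied.

\end{document}
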